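# Huber's Minimax Problem in High Dimensions: The Exact Risk of Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's 1964 theorem identifies the best estimator, and its risk, when a fraction $\varepsilon$ of the noise is arbitrary and the dimension is fixed. When the number of samples is proportional to the dimension, $n/d\to\alpha$, the worst-case risk of Huber's own estimator is known, and non-convex losses are known to beat it on particular noise models. The minimax risk has remained unknown. We determine it for Gaussian covariates, over all estimators, all teachers and all contaminating distributions. It solves a scalar equation in which the Fisher information is replaced by its largest average over a range of scales. The lower bound comes from the replica formula for Bayesian inference. The upper bound comes from a list-decoding argument that removes all knowledge of the prior and of the noise law. We give three applications: (i) Huber's estimator is not minimax at any $\alpha$ at which the minimax risk is finite, and its excess risk has exact order $\alpha^{-5/2}$; (ii) the minimax risk is finite exactly when $\alpha(1-\varepsilon)>1$, and diverges exponentially at this threshold; (iii) message passing is minimax for small $\varepsilon$, but no first-order method is minimax once $\alpha>\max\{1/\varepsilon,1/(1-\varepsilon)\}$.

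## 1 Introduction

Robust regression was among the first problems for which exact high-dimensional asymptotics were obtained [EBBLY13, DM16]. These results concerned convex losses. Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala [VDRGK25] extended the replica-symmetric formula to non-convex losses, and used it to show that Tukey's loss outperforms Huber's on one $\varepsilon$-contaminated model. Their comparison fixes the law of the outliers and considers four losses. Behind it lies the basic question of robust statistics: *what is the smallest error that any estimator can guarantee when the law of the outliers is unknown?*

We study this question in Huber's model. We observe $n$ pairs $(\mathbf x_\mu,y_\mu)\in\mathbb R^d\times\mathbb R$ with
$$y_\mu=\frac{\tilde{\mathbf w}^\top\mathbf x_\mu}{\sqrt d}+\xi_\mu ,\tag{1}$$
where the teacher $\tilde{\mathbf w}$ is arbitrary and the law of the noise belongs to
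$$\mathcal F_\varepsilon=\{(1-\varepsilon)\mathcal N(0,1)+\varepsilon H:\ H\text{ a probability measure on }\mathbb R\}.$$
The error of an estimator is $\mathcal E(\hat{\mathbf w})=\|\hat{\mathbf w}-\tilde{\mathbf w}\|^2/d$.

In fixed dimension, the answer is governed by the smallest Fisher information $I_\varepsilon$ in $\mathcal F_\varepsilon$, and Huber's convex loss is optimal [Hub64]. In the proportional regime, Donoho and Montanari [DM15] computed the worst-case error of Huber's loss with its best threshold. In our normalization it is
$$V_{\rm H}=\frac1{\alpha I_\varepsilon-1}\quad\text{if }\alpha I_\varepsilon>1,\qquad V_{\rm H}=\infty\quad\text{otherwise}.\tag{2}$$

In this work we compute the minimax error over *all* estimators, for every $\alpha$ and $\varepsilon$. The replica formula of [BKMMZ19] gives the optimal error when a prior and a noise law are both known. Three obstacles separate it from a minimax statement. The teacher is unbounded. The class $\mathcal F_\varepsilon$ is not compact. Finally, a small error in the noise law changes the likelihood by a factor exponential in $n$, so a Bayes estimator designed for one law has no immediate guarantee under a nearby one. We overcome all three by constructing a list of candidates, of size $e^{cd}$ with $c$ arbitrarily small, and choosing among them with a small fraction of the data.

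### 1.1 Further related works

**Robust M-estimation —** Optimal convex losses for a given noise law were found in [BBEY13] for log-concave noise in the proportional regime, and in [FKXS24] in fixed dimension. Losses designed from a known model to match the Bayes error appear in [AG16, AKLZ20]. Recent analyses of non-convex losses [MS26, MZ26, LAP26] also fix the data distribution. Error rates under arbitrary independent outliers, without sharp constants, are given in [dNS21].

**Approximate Message Passing (AMP) —** We use the iteration of [DM16]. The idea of running AMP with scalar minimax rules is due to [DJM13], in compressed sensing. Our lower bound for first-order methods rests on [CMW20].

**Information theory —** The threshold $\alpha(1-\varepsilon)=1$ is the counterpart of the information-dimension threshold of [WV12]. Turning a decoder into a list decoder through Hamming neighborhoods goes back to [AD76]. Our selection statistic is a version of the minimum error entropy criterion [EP02]. Minimizing Fisher information over Gaussian mixtures is a problem of Mallows [Mal78], and Lemma A.1 adapts the discreteness result of Bickel and Collins [BC83].

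**Notation:** We write $\gamma_t=\mathcal N(0,t)$, $\phi$ for the density of $\gamma_1$, and $Z$ for a standard Gaussian independent of everything else. The matrix $X$ has rows $\mathbf x_\mu^\top$. For a density $f$, let $I(f)=\int f'^2/f$. For a measure $G$ of mass at most one and $t>0$, let
$$J_G(t)=I(G*\gamma_t).$$
"With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may change from line to line.

## 2 Statement of Main Result

**Assumption 2.1 (High-dimensional limit).** We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

**Assumption 2.2 (Covariates and noise).** In (1), the $\mathbf x_\mu$ are i.i.d. $\mathcal N(0,\mathrm{Id}_d)$. The $\xi_\mu$ are independent of them and i.i.d. with law $F\in\mathcal F_\varepsilon$, where $\varepsilon\in(0,1)$ is fixed. Both $F$ and $\tilde{\mathbf w}\in\mathbb R^d$ are unknown and may depend on $d$.

The low-dimensional quantities of interest are
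$$D_F(V)=\sup_{0<s<V}\ \frac1{\log(V/s)}\int_s^VJ_F(t)\,dt,\qquad D_\varepsilon(V)=\inf_{F\in\mathcal F_\varepsilon}D_F(V).\tag{3}$$
Thus $D_F(V)$ is the largest average of $tJ_F(t)$, on a logarithmic scale, over an interval ending at $V$. It is convex in $F$. By Lemma 5.2, $D_\varepsilon$ is continuous and strictly increasing, with range $(0,1-\varepsilon)$.

**Definition 2.1.** If $\alpha(1-\varepsilon)>1$, let $V_\star$ be the unique solution of
$$\alpha\,D_\varepsilon(V_\star)=1.\tag{4}$$
Otherwise let $V_\star=\infty$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the following hold.*

1. *If $V_\star<\infty$, there is a sequence of randomized estimators such that, for every $V>V_\star$,*
$$\sup_{\tilde{\mathbf w}\in\mathbb R^d}\ \sup_{F\in\mathcal F_\varepsilon}\ \Pr[\mathcal E(\hat{\mathbf w})>V]\to0 .$$
2. *For every $V<V_\star$ there are $F\in\mathcal F_\varepsilon$ and $\rho<\infty$ such that, if $\tilde{\mathbf w}\sim\mathcal N(0,\rho\,\mathrm{Id}_d)$, every sequence of estimators satisfies $\Pr[\mathcal E(\hat{\mathbf w})\le V]\to0$.*

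*In particular, for every finite $B>0$,*
$$\inf_{\hat{\mathbf w}}\ \sup_{\tilde{\mathbf w},F}\ \mathbb E\min\{\mathcal E(\hat{\mathbf w}),B\}\to\min\{V_\star,B\}.$$

Some truncation of the loss is needed, because with positive probability every sample is an outlier.

**Remark 2.1.** Equation (4) can be read as follows. An estimate with error $t$ sees the noise $F*\gamma_t$ on a new sample, and one step of message passing improves it when $\alpha tJ_F(t)>1$. An unrestricted estimator can jump across scales at which this inequality fails. To pass below $V$, it needs the inequality only on average over some interval $[s,V]$.

## 3 Applications of the Main Result

The estimator of Theorem 2.1 takes exponential time, so we first identify what message passing can guarantee. Define
$$A_\varepsilon(V)=\inf_{F\in\mathcal F_\varepsilon}VJ_F(V).$$
This function is also continuous and strictly increasing. Let $V_{\rm amp}$ solve $\alpha A_\varepsilon(V_{\rm amp})=1$, with $V_{\rm amp}=\infty$ if there is no solution. Letting $s\uparrow V$ in (3) gives $D_F(V)\ge VJ_F(V)$, so $V_\star\le V_{\rm amp}$.

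A *first-order method*, in the sense of [CMW20], performs a fixed number of multiplications by $X$ and $X^\top$. Between them, it applies fixed Lipschitz functions entrywise to the labels and to earlier iterates.

**Theorem 3.1.**

1. *For every $V>V_{\rm amp}$ and $\rho<\infty$, an algorithm using $O(nd)$ operations has error at most $V$ w.h.p., uniformly over $F\in\mathcal F_\varepsilon$ and $\|\tilde{\mathbf w}\|^2\le\rho d$.*
2. *For every $V<V_{\rm amp}$ there are $F\in\mathcal F_\varepsilon$ and $\rho<\infty$ such that, if $\tilde{\mathbf w}\sim\mathcal N(0,\rho\,\mathrm{Id}_d)$, every first-order method has error greater than $V$ w.h.p.*

The algorithm selects among finitely many runs of AMP started at zero. Its score functions vanish outside a compact set, as Tukey's does. All results of this section are proved in Appendix A.

### 3.1 Huber's Estimator Is Not Minimax

**Theorem 3.2.** *If $\alpha I_\varepsilon>1$, then*
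$$\frac1{(\alpha-1)I_\varepsilon}\le V_\star\le V_{\rm amp}<\frac1{\alpha I_\varepsilon-1}=V_{\rm H}.$$
*For fixed $\varepsilon$ and all large $\alpha$, both $V_{\rm H}-V_\star$ and $V_{\rm H}-V_{\rm amp}$ lie between $c\,\alpha^{-5/2}$ and $C\alpha^{-5/2}$.*

The advantage of redescending scores seen in [VDRGK25] therefore persists against the worst contamination. The classical value is recovered in the limit: $\alpha V_\star\to1/I_\varepsilon$ as $\alpha\to\infty$.

### 3.2 The Breakdown Transition

**Theorem 3.3.** *Let $\kappa=1-\varepsilon-1/\alpha>0$. Then $V_\star\le8^{1/\kappa}$. For fixed $\varepsilon$ and all small enough $\kappa$, we have $V_\star\ge e^{c/\kappa}$ and $V_{\rm amp}=\infty$.*

For example, at $\varepsilon=1/4$ Huber's estimator needs $\alpha>1/I_\varepsilon\approx2.40$ to have bounded error, whereas the minimax error is finite for all $\alpha>4/3$. An oracle that knows which samples are outliers has error $1/(\alpha\kappa)$. Not knowing them leaves the threshold unchanged, but makes the divergence exponential.

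### 3.3 A Gap Between Statistics and First-Order Methods

**Theorem 3.4.**

1. *For every $\alpha>1$, we have $V_\star=V_{\rm amp}$ for all small enough $\varepsilon$.*
2. *If $\alpha>\max\{1/\varepsilon,\,1/(1-\varepsilon)\}$, then $V_\star<V_{\rm amp}$.*

So a gap is present both near breakdown and at every large sample complexity.

## 4 Outline of Proof

The proof has three steps. The first is a lower bound, obtained by giving the statistician a prior and a noise law.

**Proposition 4.1.** *If $\alpha D_\varepsilon(V)<1$, the conclusion of Theorem 2.1(2) holds for $V$.*

The second produces a short list containing a good estimate.

**Proposition 4.2.** *Suppose $\alpha D_\varepsilon(V)>1$, and let $\delta,c>0$. There is a randomized procedure that, for large $d$, outputs at most $e^{cd}$ vectors. W.h.p., uniformly over $\tilde{\mathbf w}$ and $F\in\mathcal F_\varepsilon$, one of them has error at most $V+\delta$.*

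To prove it, we recenter the teacher on a randomly shifted lattice, which gives it an exactly known prior. We then quantize the labels. After this, changing a small fraction of the labels turns the data into an exact sample from one of finitely many Bayesian models. We know neither the right center nor the labels to change, but there are few enough possibilities to try them all.

The third step selects from the list without knowing $F$.

**Lemma 4.3.** *For $V,\delta>0$ there is $c_0>0$ with the following property, for all $\tilde{\mathbf w}$ and $F\in\mathcal F_\varepsilon$. Given at most $e^{c_0m}$ vectors, one of which has error at most $V$, and $2m$ fresh samples, one can select a vector with error at most $V+\delta$, with probability at least $1-2e^{-c_0m}$.*

Two questions remain open. Our computational lower bound covers first-order methods, not all polynomial-time algorithms. Also, as in [Hub64, DM15], the noise is independent of the covariates. Outliers that replace the label, as in the experiments of [VDRGK25], or that depend on $\mathbf x_\mu$, define different minimax problems.

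## 5 Preliminaries

### 5.1 Useful Lemmas about Fisher Information

Let $\overline{\mathcal F}_\varepsilon$ be the class obtained by allowing $H$ to have mass less than one. It is convex and compact for vague convergence. The missing mass represents outliers at infinity.

**Lemma 5.1.** *Let $G,G'$ be measures of mass at most one, and let $t>0$.*

*(a) We have*
$$J_G(t)=\sup_\psi\int\mathbb E\Big[\frac{2Z}{\sqrt t}\psi(x+\sqrt tZ)-\psi(x+\sqrt tZ)^2\Big]G(dx),\tag{5}$$
*where $\psi$ ranges over bounded measurable functions or over $C_c^\infty$. In the latter case the integral equals $\int(2\psi'-\psi^2)\,d(G*\gamma_t)$. Hence $J_G(t)$ is subadditive, convex and vaguely lower semicontinuous in $G$. Also $tJ_G(t)\le G(\mathbb R)$.*

*(b) $J_G$ is nonincreasing. If $G$ is a probability measure, then $1/J_G(t+\delta)\ge1/J_G(t)+\delta$.*

*(c) If $G-G\wedge G'$ and $G'-G\wedge G'$ have mass at most $\tau\le1$, then $|tJ_G(t)-tJ_{G'}(t)|\le7\sqrt\tau$.*

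**Proof.** Let $f$ be the density of $G*\gamma_t$. Put $\chi(x)=\mathbb E[Z\mid\xi+\sqrt tZ=x]$, where $\xi$ has law $G/G(\mathbb R)$. Then $-f'/f=\chi/\sqrt t$, and the integral in (5) equals $J_G(t)-\int(\psi-\chi/\sqrt t)^2f$. By Jensen's inequality, $\int\chi^2f\le G(\mathbb R)$ and $\int\chi^4f\le3$. Together with Gaussian integration by parts, this proves (a). Part (b) is Stam's inequality [Sta59].

For (c), let $G_1=G\wedge G'$. Subadditivity gives $tJ_G\le tJ_{G_1}+\tau$. Conversely, clip the function $\chi$ of $G_1$ at level $B=\tau^{-1/4}$, divide by $\sqrt t$, and use the result in (5) for $G$. This gives
$$tJ_G\ge tJ_{G_1}-3/B^2-\tau(2B+B^2)\ge tJ_{G_1}-6\sqrt\tau .$$
The same two bounds hold for $G'$. ∎

Call $F\in\mathcal F_\varepsilon$ *regular* if $H=H_0*\gamma_\Delta$, with $H_0$ compactly supported and $0<\Delta<1$. A regular $F$ is the convolution of $\gamma_\Delta$ with a law whose moments are all finite.

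**Lemma 5.2.**

*(a) The infima defining $D_\varepsilon$ and $A_\varepsilon$ are unchanged if $H$ is required to have compact support. They are positive and equal the minima over $\overline{\mathcal F}_\varepsilon$.*

*(b) If $V'<V$, some regular $F$ satisfies $D_F(V')<D_\varepsilon(V)$, and some regular $F$ satisfies $V'J_F(V')<A_\varepsilon(V)$.*

*(c) $D_\varepsilon$ and $A_\varepsilon$ are continuous and strictly increasing. Moreover,*
$$D_\varepsilon(V)\le\frac{(1-\varepsilon)V}{1+V}\quad(V>0),\qquad D_\varepsilon(V)\ge1-\varepsilon-\frac{\log8}{\log V}\quad(V>1).\tag{6}$$

**Proof.** (a) Both functionals are lower semicontinuous, using Fatou's lemma for $D_F$. They are positive at every point of $\overline{\mathcal F}_\varepsilon$, so they have positive minima there. Give the missing mass of a minimizer the law $\gamma_K$. By subadditivity, $tJ_F(t)$ increases by at most $V/K$ for $t\le V$. Then approximate $H$ in total variation by a compactly supported law, and apply Lemma 5.1(c).

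(b) Take $F$ with compactly supported $H$, and $\xi\sim F$. Put $\lambda^2=V'/V$ and $\delta=\lambda^{-2}-1$. The law $F'$ of $\lambda(\xi+\sqrt\delta Z)$ is regular. For $t\le V$ we have $J_F(t)\ge A_\varepsilon(V)/V$, so Lemma 5.1(b) gives
$$\lambda^2t\,J_{F'}(\lambda^2t)=tJ_F(t+\delta)\le\frac{tJ_F(t)}{1+\delta A_\varepsilon(V)/V}.$$
It remains to choose $F$ nearly optimal.

(c) Strict monotonicity follows from (b). For $\lambda>1$, dilate $F$ by $\lambda$ and reset its Gaussian component to $\gamma_1$. Since $\gamma_{\lambda^2}\ge\gamma_1/\lambda$, Lemma 5.1(c) gives
$$D_\varepsilon(\lambda^2V)\le D_\varepsilon(V)+7\sqrt{1-1/\lambda},$$
and likewise for $A_\varepsilon$. This proves continuity. Taking $H=0$ gives the first bound in (6).

For the second bound, let $H$ have compact support and let $h$ denote differential entropy. The quantity
$$h(F*\gamma_t)-(1-\varepsilon)h(\gamma_{1+t})-\varepsilon h(H*\gamma_t)$$
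is the mutual information between $\xi+\sqrt tZ$ and the outlier indicator, so it lies in $[0,\log2]$. Also $h(H*\gamma_t)$ increases with $t$. De Bruijn's identity $\frac d{dt}h(F*\gamma_t)=\frac12J_F(t)$ therefore yields
$$\int_1^VJ_F(t)\,dt\ge(1-\varepsilon)\log\frac{1+V}2-2\log2\ge(1-\varepsilon)\log V-\log8 .\qquad∎$$

### 5.2 Technical Framework

We use three published results. Only the first is needed for Theorem 2.1.

Let $P_0$ be a centered law with variance $\rho>0$ and all moments finite. Suppose that $\tilde{\mathbf w}$ has i.i.d. entries of law $P_0$, and that
$$y_\mu=\varphi\big(\tilde{\mathbf w}^\top\mathbf x_\mu/\sqrt d,\ a_\mu\big)+\sqrt\Delta\,Z_\mu$$
with independent i.i.d. variables $a_\mu$. Assume that $\varphi(\cdot,a)$ is almost everywhere continuous, and that $\mathbb E|y_1|^3$ is bounded in $d$. Assume also that either $\Delta>0$, or $\Delta=0$ and $\varphi$ takes finitely many values.

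For $t\in[0,\rho]$, let $\omega\sim\gamma_{\rho-t}$ and let $Y$ be the output of this channel at input $\omega+\sqrt tZ$. Let $S(t)$ be the conditional entropy of $Y$ given $\omega$. Let $\mathrm{mmse}(r)$ be the minimum mean squared error for estimating $w\sim P_0$ from $\sqrt r\,w+Z$. Define
$$\Phi(t)=\inf_{r\ge0}\frac12\int_0^r\big(t-\mathrm{mmse}(r')\big)dr'-\alpha S(t).\tag{7}$$

**Theorem 5.3 ([BKMMZ19], Theorem 2 and Proposition 1, with $q=\rho-t$).** *Suppose the law of the output is not constant in the input. For almost every $\alpha$, the function $\Phi$ has a unique maximizer $V_{\rm B}\in[0,\rho]$. For such $\alpha$, a sample $\mathbf w$ from the posterior satisfies $|\mathbf w^\top\tilde{\mathbf w}|/d\to\rho-V_{\rm B}$ in probability.*

Given the data, the teacher is itself a posterior sample. So the same limit holds for two independent posterior samples.

We need two consequences of (7). The conditional law of $Y$ given $\omega$ solves the heat equation in $(t,\omega)$. Differentiating its entropy gives
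$$S'(t)=\tfrac12J^{\rm out}(t),\qquad J^{\rm out}(t)=\tfrac1t\,\mathbb E\big[\mathbb E[Z\mid Y,\omega]^2\big].$$
The first term of (7) is concave with derivative $r(t)/2$, where $\mathrm{mmse}(r(t))=t$. Since $\mathrm{mmse}(r)\le1/r$, we have $r(t)\le1/t$. Thus $\Phi(V_{\rm B})\ge\Phi(s)$ implies, for every prior,
$$\alpha\int_s^{V_{\rm B}}J^{\rm out}(t)\,dt\le\log\frac{V_{\rm B}}s\qquad(0<s<V_{\rm B}).\tag{8}$$
For a Gaussian prior and regular additive noise $F$, we have $\Phi(0)=-\infty$ and
$$2\Phi'(t)=\frac1t-\frac1\rho-\alpha J_F(t).\tag{9}$$

The second result concerns the following iteration.

> **Algorithm 1 (AMP with scores $\psi_0,\psi_1,\dots$).** Start from $\mathbf w^0=0$ and $\mathbf r^0=\mathbf y$. For $j\ge0$, set
> $$b_j=\frac1d\sum_\mu\psi_j'(r^j_\mu),\qquad\mathbf w^{j+1}=\mathbf w^j+\frac{X^\top\psi_j(\mathbf r^j)}{b_j\sqrt d},\qquad\mathbf r^{j+1}=\mathbf y-\frac{X\mathbf w^{j+1}}{\sqrt d}+\frac{\psi_j(\mathbf r^j)}{b_j}.$$
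> Stop if $b_j=0$.

**Theorem 5.4 (State evolution [DM16, BMN20]).** *Let $\psi_j\in C_c^\infty$. Suppose $\|\tilde{\mathbf w}\|^2/d\to V_0>0$ and that the noise laws converge vaguely to $F$. Define*
$$V_{j+1}=\frac{\int\psi_j^2\,d(F*\gamma_{V_j})}{\alpha\big(\int\psi_j'\,d(F*\gamma_{V_j})\big)^2}.$$
*As long as the denominators are nonzero, $\mathcal E(\mathbf w^j)\to V_j$ in probability.*

This form follows from [BMN20] by conditioning on the noise. The maps $\mathbf a\mapsto\psi_j(\boldsymbol\xi+\mathbf a)$ are uniformly Lipschitz, have bounded entries, and have convergent Gaussian covariances. No moment of the noise is needed.

**Theorem 5.5 ([CMW20], for a Gaussian prior and additive noise).** *Let $F$ be regular and $\tilde{\mathbf w}\sim\mathcal N(0,\rho\,\mathrm{Id}_d)$. Put $U_0=\rho$ and $U_{j+1}=(1/\rho+\alpha J_F(U_j))^{-1}$. Every first-order method has error at least $\inf_jU_j-o_{\mathbb P}(1)$.*

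## 6 Proofs for the Lower Bound

**Proof of Proposition 4.1.** By Lemma 5.2(b,c), there are $V_1>V$ and a regular $F$ with $\alpha D_F(V_1)<1$. Choose $\alpha_1>\alpha$ and then $\rho$ so that
$$\alpha_1D_F(V_1)+V_1/\rho<1.$$
Pick $\alpha'\in(\alpha,\alpha_1)$ to which Theorem 5.3 applies. It suffices to prove the claim with $\lfloor\alpha'd\rfloor$ samples, since an estimator may ignore samples. By (9), for $0<s<V_1$,
$$2\Phi(V_1)-2\Phi(s)\ge\Big(1-\frac{V_1}\rho-\alpha'D_F(V_1)\Big)\log\frac{V_1}s>0 .$$
Hence $V_{\rm B}\ge V_1$.

Suppose that $\Pr[\mathcal E(\hat{\mathbf w})\le V]\ge p>0$ along a subsequence. Draw $N$ independent posterior samples $\mathbf w^1,\dots,\mathbf w^N$. By Jensen's inequality, with probability at least $p^N$ they all lie within $\sqrt{Vd}$ of $\hat{\mathbf w}$. On this event,
$$\sum_{a<b}\|\mathbf w^a-\mathbf w^b\|^2\le N\sum_a\|\mathbf w^a-\hat{\mathbf w}\|^2\le N^2Vd .$$
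On the other hand, $\|\mathbf w^a\|^2/d\to\rho$ in probability. So Theorem 5.3 shows that each term on the left is at least $(2V_{\rm B}-o_{\mathbb P}(1))d$. It follows that $(N-1)V_1\le NV$, which is false for large $N$. ∎

## 7 Proofs for the Upper Bound

We first locate the teacher up to a bounded error.

**Lemma 7.1.** *If $\alpha(1-\varepsilon)>1$, there are an estimator $\mathbf w_0$ and a constant $C_0$ such that $\mathcal E(\mathbf w_0)\le C_0^2$ w.h.p., uniformly over $\tilde{\mathbf w}$ and $F$.*

**Proof.** Choose $1<\beta<\beta'<\alpha(1-\varepsilon)$. For a large constant $B$, w.h.p. at least $\beta'd$ inliers satisfy $|\xi_\mu|<B$. Let $\mathbf w_0$ be the first vector, in a fixed enumeration of $\mathbb Q^d$, that has at least $\beta'd$ residuals of absolute value below $B$. On this event such a vector exists.

Round $\tilde{\mathbf w}-\mathbf w_0$ to the nearest $\mathbf v\in\mathbb Z^d$. W.h.p. $\|X\|_{\rm op}\le C\sqrt d$, so rounding moves the residual vector by at most $C\sqrt d$. Hence, for a constant $B'$, at least $\beta d$ indices satisfy
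$$|\xi_\mu+\mathbf v^\top\mathbf x_\mu/\sqrt d|\le B'.$$

Now fix the noise, and fix $\mathbf v$ with $\|\mathbf v\|\ge2^j\sqrt d$, where $2^j\ge B'$. The probability that $\beta d$ indices satisfy this inequality is at most $2^n(B'2^{-j})^{\beta d}$. There are at most $(C2^j)^d$ lattice points of norm at most $2^{j+1}\sqrt d$. The union bound over the shells $j\ge j_0$ is at most $\sum_{j\ge j_0}(C2^{-j(\beta-1)})^d$, which tends to zero for a large constant $j_0$. ∎

Let $Q_M$ round a real number to the nearest point of $\{i/M:|i|\le M^2\}$. The next lemma shows that this quantization costs nothing in the worst case.

**Lemma 7.2.** *Suppose $\alpha_0D_\varepsilon(V)>1$, and fix a prior $P_0$ as in Section 5.2. There is an integer $M$ such that, for every $F\in\mathcal F_\varepsilon$ and $\alpha\ge\alpha_0$, all maximizers of (7) for the channel $z\mapsto Q_M(z+\xi)$, $\xi\sim F$, are at most $V$.*

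**Proof.** Otherwise there are $M_j\to\infty$, laws $F_j$ and maximizers $V_j\in(V,\rho]$. Along a subsequence, $F_j\to F\in\overline{\mathcal F}_\varepsilon$ vaguely and $V_j\to V'\ge V$. Write $J_j^{\rm out}$ for the function $J^{\rm out}$ of the $j$-th channel.

Fix $t\in(0,\rho)$ and $\psi\in C_c^\infty$. With $Y=Q_{M_j}(\omega+\sqrt tZ+\xi)$,
$$J_j^{\rm out}(t)\ge\mathbb E\Big[\frac{2Z}{\sqrt t}\psi(Y-\omega)-\psi(Y-\omega)^2\Big].$$
Because $\psi$ has compact support, $\sup_x|\psi(Q_M(\omega+x)-\omega)-\psi(x)|\to0$ as $M\to\infty$, for every $\omega$. By dominated convergence and vague convergence, the right side tends to the integral in (5) for $F$. Taking the supremum over $\psi$ gives
$$\liminf_jJ_j^{\rm out}(t)\ge J_F(t).$$

Fatou's lemma and (8) now yield $\alpha_0\int_s^{V'}J_F\le\log(V'/s)$ for all $s<V'$. By Lemma 5.2(a), $\alpha_0D_\varepsilon(V')\le1$. This contradicts the monotonicity of $D_\varepsilon$. ∎

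**Proof of Proposition 4.2.** Choose $\alpha_0<\alpha$ with $\alpha_0D_\varepsilon(V)>1$. By (6), Lemma 7.1 applies. All estimates below are uniform over $\tilde{\mathbf w}$ and $F$.

*Step 1: a list of centers.* Draw $\mathbf s$ uniformly from $[0,L]^d$, independently of the data. Let $\pi(\mathbf w)$ be the point of $\mathbf s+L\mathbb Z^d$ nearest to $\mathbf w$. Then
$$\mathbf u=\tilde{\mathbf w}-\pi(\tilde{\mathbf w})$$
is independent of $(X,\boldsymbol\xi)$. Its entries are i.i.d. with law $P_0=\mathrm{Unif}[-L/2,L/2]$, of variance $\rho=L^2/12$.

Given the data, the integers $|\pi(\tilde{\mathbf w})_i-\pi(\mathbf w_0)_i|/L$ are independent. They have means $|\tilde w_i-w_{0,i}|/L$ and variances at most $1/4$. So w.h.p. $\pi(\tilde{\mathbf w})$ belongs to
$$\mathcal C=\{\pi(\mathbf w_0)+L\mathbf v:\ \mathbf v\in\mathbb Z^d,\ \|\mathbf v\|_1\le2C_0d/L\}.$$
With $\ell=\lfloor2C_0d/L\rfloor$, we have $|\mathcal C|\le2^\ell\binom{d+\ell}\ell$. Fix $L$ so large that $|\mathcal C|\le e^{cd/3}$ for large $d$.

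*Step 2: finitely many noise laws.* Take $M$ from Lemma 7.2 for this prior. Choose $\eta>0$ so small that, among words of length at most $n$ over the range of $Q_M$, a Hamming ball of radius $2\eta n$ has at most $e^{cd/3}$ elements.

There is a finite set $\mathcal G\subset\mathcal F_\varepsilon$ with the following property. Every $F\in\mathcal F_\varepsilon$ has a coupling $(\xi,\xi')$ with some $F'\in\mathcal G$ such that
$$\Pr[Q_M(z+\xi)\ne Q_M(z+\xi')]\le\eta\tag{10}$$
for every independent centered Gaussian $z$ with variance in $[\rho/2,2\rho]$. To construct it, leave the inliers unchanged and modify the outliers in three stages.

- Clip them at $\pm K$. This changes the output only if $|z|\ge K-M$.
- Round them to a grid of mesh $\sigma$. Given $\xi$, this changes the output only if $z$ is within $\sigma$ of one of $2M^2$ points.
- Replace the resulting law on the grid by a nearby element of a finite net in total variation.

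Each stage costs at most $\eta/3$ if $K$ is large, $\sigma$ is small and the net is fine.

Choose $\alpha'\in(\alpha_0,\alpha)$ such that Theorem 5.3 applies to the quantized channel of every $F'\in\mathcal G$. Let $n'=\lfloor\alpha'd\rfloor$, and fix an integer $N\ge2\rho/\delta$.

*Step 3: the list.* Consider every triple consisting of a center $\mathbf c\in\mathcal C$, a law $F'\in\mathcal G$, and a word $Y'$ within Hamming distance $2\eta n$ of
$$\big(Q_M(y_\mu-\mathbf c^\top\mathbf x_\mu/\sqrt d)\big)_{\mu\le n'}.$$
For each triple, form the posterior given $(\mathbf x_\mu,Y'_\mu)_{\mu\le n'}$ under the prior $P_0$ and the quantized channel of $F'$. It is well defined, because the Gaussian component makes every likelihood positive. Draw independent samples $\mathbf u^1,\dots,\mathbf u^N$ from it, and add to the list the $2^N$ vectors
$$\mathbf c+\frac1N\sum_a\sigma_a\mathbf u^a,\qquad\sigma_a\in\{\pm1\}.$$
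For large $d$, the list has at most $2^N|\mathcal G|e^{2cd/3}\le e^{cd}$ elements.

*Step 4: one candidate is accurate.* Couple the noise variables $\xi_\mu$ independently with variables $\xi'_\mu\sim F'$ as in (10). Set
$$Y'_\mu=Q_M(\mathbf u^\top\mathbf x_\mu/\sqrt d+\xi'_\mu).$$
By Step 1, (10) and Hoeffding's inequality given $\mathbf u$, the triple $(\pi(\tilde{\mathbf w}),F',Y')$ is among those considered w.h.p.

The vector $\mathbf u$ and the data $(\mathbf x_\mu,Y'_\mu)_{\mu\le n'}$ follow exactly the Bayesian model of $F'$. Their law depends on $(\tilde{\mathbf w},F)$ only through $F'$, which ranges over a finite set. By Theorem 5.3, the normalized inner products of distinct vectors among $\mathbf u,\mathbf u^1,\dots,\mathbf u^N$ converge in absolute value to $q=\rho-V_{\rm B}$. Their normalized squared norms converge to $\rho$. Taking $\sigma_a=\operatorname{sign}(\mathbf u^\top\mathbf u^a)$, we obtain
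$$\frac1d\Big\|\mathbf u-\frac1N\sum_a\sigma_a\mathbf u^a\Big\|^2\le\rho-2q+\Big(q+\frac\rho N\Big)+o_{\mathbb P}(1)=V_{\rm B}+\frac\rho N+o_{\mathbb P}(1).$$
The left side is the error of a candidate, and $V_{\rm B}\le V$ by Lemma 7.2. ∎

## 8 Proofs for Matching Upper and Lower Bounds

**Proof of Lemma 4.3.** Let $r_1,\dots,r_{2m}$ be the residuals of a candidate $\mathbf w$ on the fresh samples. Select a candidate that maximizes
$$T(\mathbf w)=\frac1m\sum_{i=1}^m\exp\Big(-\frac{(r_{2i-1}-r_{2i})^2}2\Big).$$
The residuals are i.i.d. with law $F*\gamma_{\mathcal E(\mathbf w)}$. If $\hat F$ is the characteristic function of $F$, then $\mathbb ET(\mathbf w)=K_F(\mathcal E(\mathbf w))$, where
$$K_F(v)=\mathbb E\big[|\hat F(Z)|^2e^{-vZ^2}\big].$$
This function is decreasing. Keeping only pairs of inliers gives $K_F(V)\ge2\tau$, with $\tau=(1-\varepsilon)^2/(2\sqrt{3+2V})$. Since $\Pr[|Z|<\tau]\le\tau$, restricting the expectation to $|Z|\ge\tau$ gives
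$$K_F(V)-K_F(V+\delta)\ge(1-e^{-\delta\tau^2})\,\tau=:g .$$
The constant $g$ does not depend on $F$. By Hoeffding's inequality, each $T(\mathbf w)$ is within $g/3$ of its mean, except with probability $2e^{-2mg^2/9}$. A union bound proves the lemma with $c_0=g^2/9$. ∎

### 8.1 Proof of the Main Statement

If $V<V_\star$, then $\alpha D_\varepsilon(V)<1$ by Lemma 5.2(c). This includes the case $V_\star=\infty$. Proposition 4.1 gives part 2.

If $V>V_\star$, choose $\alpha_1<\alpha$ with $\alpha_1D_\varepsilon(V)>1$. Apply Proposition 4.2 to the first $\lfloor\alpha_1d\rfloor$ samples. Take its constant $c$ small enough that Lemma 4.3 applies, at level $V+\delta$, to the remaining samples. The selected vector has error at most $V+2\delta$ w.h.p., uniformly over $\tilde{\mathbf w}$ and $F$. Letting $V\downarrow V_\star$ and $\delta\downarrow0$ slowly enough with $d$ gives a single sequence of estimators satisfying part 1. The statement on the truncated risk follows from the two parts. ∎

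## Appendix A: Applications

### A.1 Message Passing: Proof of Theorem 3.1

*Part 1.* Take $V'\in(V_{\rm amp},V)$. Choose $\alpha_1<\alpha$ and $\theta<1$ with $\theta\alpha_1A_\varepsilon(V')>1$.

For $\psi\in C_c^\infty$, the integral in (5) is concave in $\psi$. It is affine and continuous in $F$ on the compact convex set $\overline{\mathcal F}_\varepsilon$. By Sion's minimax theorem and the monotonicity of $A_\varepsilon$, for each $t\in[V',\rho]$ some $\psi\in C_c^\infty$ satisfies
$$\min_{F\in\overline{\mathcal F}_\varepsilon}\int(2\psi'-\psi^2)\,d(F*\gamma_t)>\frac1{\theta\alpha_1t}.\tag{11}$$
The inequality persists for nearby $t$, so a finite set $\Psi$ of scores covers the whole interval.

Choose $j_0$ with $\theta^{j_0}\rho\le V'$. On the first $\lfloor\alpha_1d\rfloor$ samples, run Algorithm 1 with every sequence in $\Psi^{j_0}$. Select among all iterates, including $\mathbf w^0=0$, by Lemma 4.3 on the remaining samples. This takes $O(nd)$ operations.

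By compactness, it suffices to prove success along sequences for which $F$ converges vaguely and $\|\tilde{\mathbf w}\|^2/d\to V_0\le\rho$. While $V_j>V'$, choose $\psi_j$ satisfying (11) at $t=V_j$. The inequality $a^2/b\ge2a-b$ and Theorem 5.4 give $V_{j+1}\le\theta V_j$. So some iterate has limiting error at most $V'$, and the selected one has error at most $V$ w.h.p.

*Part 2.* Lemma 5.2 gives $V_1>V$ and a regular $F$ with $\alpha V_1J_F(V_1)<1$. Choose $\rho$ with $1/\rho+\alpha J_F(V_1)\le1/V_1$. Since $J_F$ is nonincreasing, induction gives $U_j\ge V_1$ for all $j$ in Theorem 5.5. ∎

### A.2 Comparison with Huber's Estimator: Proof of Theorem 3.2

Recall Huber's least favorable density $f_0$ [Hub64]. It equals $(1-\varepsilon)\phi(x)$ for $|x|\le k$ and $(1-\varepsilon)\phi(k)e^{-k(|x|-k)}$ otherwise, where $k$ is chosen so that the mass is one. Its score $-f_0'/f_0$ is $\psi_k(x)=\max\{-k,\min\{x,k\}\}$, and $I(f_0)=I_\varepsilon$.

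For this noise law, Stam's inequality gives $tJ_F(t)\le tI_\varepsilon/(1+tI_\varepsilon)$. Hence $D_\varepsilon(V)\le VI_\varepsilon/(1+VI_\varepsilon)$, which is the claimed lower bound on $V_\star$.

For any $F\in\overline{\mathcal F}_\varepsilon$, rescaling gives $J_F(t)=I(f)/(1+t)$. Here $f=(1-\varepsilon)\phi+g$, and $g$ is the convolution of a measure of mass at most $\varepsilon$ with $\gamma_v$, where $v=t/(1+t)$. Integration by parts gives
$$I(f)=\int(2\psi_k'-\psi_k^2)f+\int\frac{(f'+\psi_kf)^2}f.$$
Subtracting the same identity for $f_0$, we obtain
$$I(f)-I_\varepsilon=k^2\Big(\varepsilon-\int g\Big)+\int_{-k}^k(2+k^2-x^2)g+\int\frac{(f'+\psi_kf)^2}f.\tag{12}$$
All three terms are nonnegative. The last is positive, because $f'/f$ is smooth and $\psi_k$ is not. Since the minimum over $\overline{\mathcal F}_\varepsilon$ is attained, $A_\varepsilon(V)>VI_\varepsilon/(1+V)$. Thus $V_{\rm amp}<V_{\rm H}$.

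For the rate, we show that for small $V$,
$$I_\varepsilon+cV^{3/2}\le\frac{1+V}VA_\varepsilon(V)\le\frac{1+V}VD_\varepsilon(V)\le I_\varepsilon+CV^{3/2}.\tag{13}$$
This suffices. Indeed, $V_\star$ and $V_{\rm amp}$ are of order $1/\alpha$, and (13) shows that their reciprocals exceed $1/V_{\rm H}$ by an amount of order $\alpha^{-1/2}$.

*Lower bound in (13).* Suppose $I(f)-I_\varepsilon\le\eta v^{3/2}$, with $\eta$ and $v$ small. The constants below do not depend on $\eta$. We have $\sup f\le\int|f'|\le\sqrt{I(f)}\le C$. Put $G(x)=e^{kx}g(x)$. By the second term of (12), some $x_0\in[k-\sqrt v,k]$ has $G(x_0)\le C\eta v$.

For $x>k$,
$$e^{kx}(f'+kf)=G'-(1-\varepsilon)(x-k)\phi(x)e^{kx}.$$
By the third term of (12) and Cauchy–Schwarz, for $x\in[k,k+2\sqrt v]$,
$$\Big|G(x)-G(k)-(1-\varepsilon)\int_k^x(u-k)\phi(u)e^{ku}du\Big|\le C\sqrt\eta\,v .$$
Let $b=G(k+\sqrt v)$. For small $\eta$, it follows that $b\ge cv$ and $G(k+2\sqrt v)\le b+Cv\le Cb$.

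Since $g$ is a Gaussian convolution, $\log G(x)+(x-k)^2/(2v)$ is convex. Applying this at $x_0<k+\sqrt v<k+2\sqrt v$ gives $b\le C\,G(x_0)^\theta b^{1-\theta}$ for some $\theta\in[1/3,1/2]$. Hence $cv\le b\le C\eta v$, which is impossible for small $\eta$.

*Upper bound in (13).* Let $p=f_0-(1-\varepsilon)\phi$. It vanishes on $[-k,k]$, has a Lipschitz derivative, and is smooth away from $\pm k$. It and its first three derivatives are $O(e^{-k|x|})$. Take for $\varepsilon H$ the measure $p(x)dx$ dilated by $\sqrt{1+V}$. For $t\le V$, the function $g$ is then obtained from $p$ by a dilation by some $\lambda\in[1,1+V]$ and a convolution with $\gamma_v$, where $v\le V$.

The first term of (12) vanishes. The second is $O(V^{3/2})$, because $g(x)\le C\,\mathbb E(|x+\sqrt vZ|-k)_+^2$. For the third, put $\zeta=g-p$, so that $f'+\psi_kf=\zeta'+\psi_k\zeta$. Taylor expansion gives
$$|\zeta|+|\zeta'|\le CV(1+|x|)e^{-k|x|/\lambda}+C\sqrt v\,e^{-(|x|-\lambda k)^2/(2v)},$$
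where the last term comes from the two jumps of $p''$. Since $f\ge ce^{-k|x|}$, the third term is also $O(V^{3/2})$. Therefore $J_F(t)\le(I_\varepsilon+CV^{3/2})/(1+t)$ for all $t\le V$, which gives the bound on $D_\varepsilon(V)$. ∎

### A.3 Breakdown: Proof of Theorem 3.3

The bound $V_\star\le8^{1/\kappa}$ follows from (6).

For the other claims, let $G=(1-\varepsilon)\delta_0+\varepsilon\gamma_1$. Write $f_1,f_2$ for the densities of $(1-\varepsilon)\gamma_t$ and $\varepsilon\gamma_{1+t}$. Expanding the square in the Fisher information gives
$$tJ_G(t)=1-\varepsilon+\frac{\varepsilon t}{1+t}-\frac1{t(1+t)^2}\int\frac{f_1f_2}{f_1+f_2}\,x^2\,dx .$$
For $t\le1$, both densities are bounded below by a constant on $[\sqrt t,2\sqrt t]$. So there is $t_0>0$ such that $tJ_G(t)\le1-\varepsilon-c\sqrt t$ for $t\le2t_0$.

For $V\ge2$, take $H=\gamma_{1+V/t_0}$. By scaling, $(1+t)J_F(t)=\tau J_G(\tau)$ with $\tau=(1+t)t_0/V$. The deficit $1-\varepsilon-tJ_F(t)$ is therefore at least $c\sqrt{t/V}$ for $t\le V$, and at least $(1-\varepsilon)/2$ for $t\le1$.

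Taking $t=V$ gives $\sup_VA_\varepsilon(V)\le1-\varepsilon-c$. Hence $V_{\rm amp}=\infty$ when $\kappa<c$.

Now average the deficit over $[s,V]$ with respect to $dt/t$. If $s\ge1/V$, the first bound makes the average at least $c/\log V$. If $s<1/V$, the second makes it at least $(1-\varepsilon)/4$. Thus $D_\varepsilon(V)\le1-\varepsilon-c/\log V$. For small $\kappa$ we have $V_\star\ge2$ by (6), and so $\kappa\ge c/\log V_\star$. ∎

### A.4 The Gap: Proof of Theorem 3.4

*Part 1.* Put $V_0=1/(\alpha-1)$. By Lemma 5.1(c),
$$\Big|tJ_F(t)-\frac t{1+t}\Big|\le7\sqrt\varepsilon\qquad\text{for all }t>0,\ F\in\mathcal F_\varepsilon .\tag{14}$$
Hence $V_{\rm amp}\to V_0$ as $\varepsilon\to0$.

Let $H$ have compact support, let $f$ be the density of $F*\gamma_t$, and put $\psi=-f'/f$. The heat equation gives $J_F'(t)=-\int\psi'^2f$. We also have
$$t\psi'(x)=1-\operatorname{Var}(Z\mid\xi+\sqrt tZ=x),\tag{15}$$
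so $\int\psi'^4f\le C/t^4$. As $\varepsilon\to0$, the functions $f,f',f''$ converge to those of $\gamma_{1+t}$, uniformly in $x$, in $H$ and in $t\in[V_0/2,2V_0]$. The fourth-moment bound controls the tails of $\int\psi'^2f$. It follows that $(tJ_F(t))'\to(1+t)^{-2}$ uniformly.

For small $\varepsilon$, therefore, $tJ_F(t)$ is increasing on $[V_0/2,2V_0]$. Together with (14), this shows that its maximum over $(0,V_{\rm amp}]$ is attained at $V_{\rm amp}$. So $D_F(V_{\rm amp})=V_{\rm amp}J_F(V_{\rm amp})$ for all such $F$. By Lemma 5.2(a), $D_\varepsilon(V_{\rm amp})=1/\alpha$, as required.

For part 2, we show that the worst outliers for message passing are discrete. An unrestricted estimator can exploit this.

**Lemma A.1.** *If $F$ minimizes $J_F(V)$ over $\overline{\mathcal F}_\varepsilon$, then its contamination $H$ is a purely atomic probability measure.*

**Proof.** Let $f$ be the density of $F*\gamma_V$, and put $\psi=-f'/f$. We have $\mathbb E[e^{Z^2/2}\mid\xi+\sqrt VZ=x]\le C/f(x)$, and $f$ dominates a multiple of a Gaussian density. So $\mathbb E[Z^2\mid x]\le C(1+x^2)$ by Jensen's inequality. By (15), $\psi$ and $\psi'$ grow at most polynomially. Therefore
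$$r(a)=\mathbb E\big[(2\psi'-\psi^2)(a+\sqrt VZ)\big]$$
is real analytic. Equation (15) also gives $\int|\psi'|f<\infty$ and $\int\psi'f=\int\psi^2f$, so $\int r\,dF=J_F(V)$.

Move $H$ linearly towards $\delta_a$. The integrand $f'^2/f$ is convex along this segment, so monotone convergence justifies differentiation under the integral. The derivative is $\varepsilon\big(r(a)-\int r\,dH\big)$. Minimality thus gives $\int r\,dH\le\inf r$.

We claim that $\inf r<0$. Otherwise $u(a)=\mathbb E\psi(a+\sqrt VZ)$ satisfies
$$2u'(a)\ge\mathbb E\psi(a+\sqrt VZ)^2\ge u(a)^2\qquad\text{on }\mathbb R.$$
A nonzero solution of this inequality blows up in finite time, forwards or backwards. So $u\equiv0$, and then $\psi\equiv0$, which is impossible for an integrable positive $f$.

We now have $\inf r\ge\int r\,dH\ge H(\mathbb R)\inf r\ge\inf r$. Hence $H(\mathbb R)=1$, and $H$ is carried by the set where $r=\inf r$. This set is discrete unless $r$ is constant. If $r$ were constant, injectivity of Gaussian convolution would make
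$$2\psi'-\psi^2=-4(\sqrt f)''/\sqrt f$$
a negative constant. Then $\sqrt f$ would be positive, convex and square integrable on $\mathbb R$, which is impossible. ∎

*Part 2.* Since $\alpha(1-\varepsilon)>1$, $V_\star$ is finite. Suppose $V_\star=V_{\rm amp}=V$, and let $F$ minimize $D_F(V)$ over $\overline{\mathcal F}_\varepsilon$. Then
$$VJ_F(V)\le D_F(V)=1/\alpha=A_\varepsilon(V),$$
so Lemma A.1 applies. The atoms of $F$ have total mass $\varepsilon$.

Take finitely many atoms $a_i$ and a function $\chi\in C_c^\infty$. Use $\psi(x)=t^{-1/2}\sum_i\chi\big((x-a_i)/\sqrt t\big)$ in (5). Dominated convergence gives
$$\liminf_{t\to0}tJ_F(t)\ge\sum_iF(\{a_i\})\ \mathbb E\big[2\chi'(Z)-\chi(Z)^2\big].$$
The supremum of the last expectation over $\chi$ is $1$, so $\liminf_{t\to0}tJ_F(t)\ge\varepsilon$. Letting $s\to0$ in (3) yields $1/\alpha=D_F(V)\ge\varepsilon$. This contradicts $\alpha>1/\varepsilon$. ∎
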